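\documentclass[a4paper,12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Number of Switches for Relatively Lipschitz-Continuous Convex Programming Problems at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching subgradient schemes pass back and forth between the first-order oracle of the objective and that of the constraint. We determine how many such switches are necessary at high accuracy. Consider relatively Lipschitz-continuous convex problems on a convex body in $\R^n$ and a relative accuracy $\eps\le n^{-2}$. A method may make $K$ oracle calls, where $(n\ln\frac1\eps)^C\le K\le e^{cn}$ for absolute constants $c,C$; other computations are free. We prove that, up to absolute constants, the optimal worst-case number of switches is $\frac{n}{\ln K}\ln\frac1\eps$ for deterministic methods and $\sqrt{\frac{n}{\ln K}}\ln\frac1\eps$ for randomized methods. The upper bounds hold for every reference function. The lower bounds hold already on the Euclidean ball. Thus randomization gives a quadratic saving in the dependence on $n/\ln K$, and the count $\sqrt n\ln\frac1\eps$ known from interior-point methods is, up to the factor $\sqrt{\ln K}$, an information-theoretic limit in this model.
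\end{abstract}

\section*{Introduction}

Many applied problems have the form
\begin{equation}\label{main}
f(x)\to\min_{x\in Q,\ g(x)\le0},
\end{equation}
where $Q\subset\R^n$ is a known convex set and the convex functions $f$ and $g$ are available only through their values and subgradients. A classical way to solve them is the \emph{switching subgradient scheme} of B.~Polyak \cite{Polyak}, see also \cite{NY,Bay}. It makes a step for $f$ when the current point is almost feasible, and a step for $g$ otherwise.

A.~Titov, F.~Stonyakin, M.~Alkousa, S.~Ablaev and A.~Gasnikov \cite{Titov} extended the scheme to functions satisfying the \emph{relative Lipschitz condition} of H.~Lu \cite{Lu} and Yu.~Nesterov,
\begin{equation}\label{rel}
\ip{\nabla f(x)}{x-y}\le M_f\sqrt{2V_d(y,x)},\qquad
\ip{\nabla g(x)}{x-y}\le M_g\sqrt{2V_d(y,x)}\qquad\forall x,y\in Q.
\end{equation}
Here $V_d(y,x)=d(y)-d(x)-\ip{\nabla d(x)}{y-x}$ is the Bregman divergence of a convex \emph{reference function} $d$. Their methods reach relative accuracy $\eps$ in $O(\eps^{-2})$ steps. When $\eps$ is small compared with $1/n$, cutting-plane methods with the same switching rule need only $O(n\ln\frac1\eps)$ steps \cite{NY}.

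All these methods may change the oracle at every step. We ask how much of this switching is unavoidable. A method may study one of the two functions adaptively for a very long time, for example in order to compute a proximal point, a projection, or the derivatives of a barrier. We bound the total number of calls by a large budget $K$ and count only the passages from one oracle to the other. This count measures how strongly the objective and the constraint are coupled. It also bounds from below the number of communication rounds when the two oracles belong to different parties. Some budget is needed, since with unlimited calls one could tabulate $f$ and then $g$.

The closest results concern distributed minimization of a sum of Lipschitz functions in a Euclidean space of very large dimension. There the number of rounds is of order $1/\eps$. Lower bounds were proved in \cite{AS,Scaman} under structural assumptions on the method, and in \cite{WS} for randomized methods with proximal oracles. Matching methods were given in \cite{LLZ,Scaman}. These results do not describe the dependence on $n$ at high accuracy. In that regime the total number of calls \cite{Dong} and the number of transmitted bits \cite{Ghadiri} have been studied.

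A second related subject is the depth of parallel methods with polynomially many calls. Up to logarithmic factors, A.~Nemirovski \cite{Nem} proved a lower bound growing as $n^{1/3}$, and S.~Bubeck, Q.~Jiang, Y.\,T.~Lee, Y.~Li and A.~Sidford \cite{BJLLS} proved one growing as $n^{1/2}$. These bounds do not limit the number of switches, because the calls between two switches may be adaptive.

The paper has six sections. Section~\ref{s:model} defines the model and states the main theorem. Sections~\ref{s:det} and~\ref{s:rand} present a deterministic and a randomized scheme. Sections~\ref{s:lowdet} and~\ref{s:lowrand} prove the two lower bounds, and Section~\ref{s:opt} combines the four estimates. Two lemmas are proved in the appendices.

Our results are the following. In all of them $\eps\le n^{-2}$, and $K$ lies between a fixed polynomial in $n\ln\frac1\eps$ and $e^{cn}$.
\begin{itemize}
\item Every randomized method needs $\Omega\big(\sqrt{n/\ln K}\,\ln\frac1\eps\big)$ switches, already for Lipschitz functions on the Euclidean ball. No assumption is made on the form of the method.
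\item Every deterministic method needs $\Omega\big((n/\ln K)\ln\frac1\eps\big)$ switches on the same class. So a polynomial budget saves only a logarithmic factor over a cutting-plane method that switches at every step.
\item Both bounds are attained, up to absolute constants, under condition \eqref{rel} with any convex body $Q$ and any reference function. In particular, randomization reduces the number of switches substantially. In contrast, it does not change the classical order $n\ln\frac1\eps$ of the number of calls \cite{NY,BGP}.
\end{itemize}

\section{Problem Statement and the Number of Switches}\label{s:model}

We write $|\cdot|$ for the Euclidean norm and $\B$ for its unit ball. Throughout, $n\ge2$ and $0<\eps\le1/2$.

Let $Q\subset\R^n$ be a convex body, that is, a compact convex set with non-empty interior. Let $d\ge0$ be a convex differentiable function on $Q$. A \emph{problem} consists of convex functions $f,g:Q\to\R$ with fixed selections of subgradients satisfying \eqref{rel}, such that \eqref{main} has a solution $x^*$ with $d(x^*)\le\Theta_0^2$. A point $\widehat x\in Q$ is an \emph{$\eps$-solution} if
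\[
f(\widehat x)-f(x^*)\le\eps M_f\Theta_0\quad\text{and}\quad g(\widehat x)\le\eps M_g\Theta_0 .
\]
After scaling $d$, $f$ and $g$ we assume that $M_f=M_g=\Theta_0=1$. A problem is \emph{Euclidean} if $Q=\B$, $d(x)=|x|^2/2$, and $f,g$ are convex $1$-Lipschitz functions on $\R^n$.

A method knows $Q$, $d$ and $\eps$. In one \emph{call} it chooses a point of $Q$ and one of the two functions, and receives the value and the subgradient of that function. Its memory and all other computations are unrestricted.

\begin{definition}
A \emph{phase} is a maximal run of consecutive calls to the same function. Let $N_{\rm det}(n,\eps,K)$ be the least $N$ with the following property: for every $Q$ and $d$ in dimension $n$, some deterministic method finds an $\eps$-solution of every problem with at most $K$ calls and at most $N$ phases. Define $N_{\rm rand}(n,\eps,K)$ in the same way for randomized methods that always respect these limits and succeed on every problem with probability at least $2/3$.
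\end{definition}

The number of switches is the number of phases minus one.

\begin{theorem}[Main Theorem]\label{t:main}
There are absolute constants $c,C>0$ such that, for $\eps\le n^{-2}$ and $(n\ln\frac1\eps)^C\le K\le e^{cn}$,
\[
N_{\rm det}(n,\eps,K)\asymp\frac{n}{\ln K}\,\ln\frac1\eps,
\qquad
N_{\rm rand}(n,\eps,K)\asymp\sqrt{\frac{n}{\ln K}}\,\ln\frac1\eps .
\]
Here $\asymp$ means equality up to absolute constant factors. The lower bounds hold even for methods that have to solve only Euclidean problems.
\end{theorem}

For the upper bounds we first remove the reference function and the constraint. The next lemma is proved in Appendix~A.

\begin{lemma}\label{l:red}
Put $\eps_0=(\eps/(11n))^4$. Finding an $\eps$-solution of \eqref{main} reduces to finding a point $\widehat x\in D$ with
\begin{equation}\label{aux}
f_1(\widehat x)+f_2(\widehat x)\le F_*+\eps_0,\qquad F_*=\min_D(f_1+f_2).
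\end{equation}
Here $D$ is a known convex body with $\frac1{2n}\B\subset D\subset\B$. The functions $f_1,f_2$ are convex on $D$, and their oracles return subgradients of norm at most $1$. A call to $f_1$ is one call to $f$, and a call to $f_2$ is one call to $g$.
\end{lemma}

\section{Deterministic Switching Scheme}\label{s:det}

In an ordinary cutting-plane method we do not know in advance which oracle will cut off a given point. We pass to a larger space in which this is known. Let
\[
P_0=\{(x,u,s):\ x\in D,\ u\in\B,\ |s|\le4\}\subset\R^{2n+1},\qquad\sigma_1=1,\quad\sigma_2=-1 .
\]
A point $(x,u,s)$ has \emph{type} $i$ if $\sigma_i(\ip ux-s)\ge0$. Every point has at least one type. A call to $f_i$ at $x^k$ yields the non-constant affine function
\begin{equation}\label{cut}
\ell_k(x,u,s)=\ip{\nabla f_i(x^k)}{x-x^k}+\sigma_i\big(\ip u{x^k}-s\big),
\end{equation}
which is non-negative at every point of type $i$ with $x=x^k$. Apart from the term in $s$, these are the affine functions that define the Fitzpatrick function of $\partial f_i$ \cite{Fitz}.

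Fix $L\ge2$. A point is \emph{deep} in a convex body $P$ if every closed half-space containing it contains at least the fraction $e^{-L}$ of the volume of $P$. Algorithm~\ref{alg1} stays with one oracle as long as that oracle can cut off a deep point.

\begin{algorithm}[htb]
\caption{Deterministic switching scheme.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $L\ge2$, $H=(2n+1)\ln(16/\eps_0)$.
\STATE $P:=P_0$, $i:=1$, $k:=0$, $I:=\emptyset$, $J:=\emptyset$.
\WHILE{$\vol P\ge e^{-H}\vol P_0$}
\IF{$P$ has a deep point $(x^k,u^k,s^k)$ of type $i$}
\STATE call $f_i$ at $x^k$ and put $P:=P\cap\{\ell_k\le0\}$,
\STATE add $k$ to $I$ if $i=1$ and to $J$ if $i=2$; put $k:=k+1$.
\ELSE
\STATE $i:=3-i$. \quad ``switch''
\ENDIF
\ENDWHILE
\ENSURE $\widehat x=\sum_{k\in I}\lambda_kx^k$, with weights $\lambda_k$ as in \eqref{cert}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:detup}
Algorithm~\ref{alg1} returns a point satisfying \eqref{aux}. It makes at most $He^L+1$ calls in at most $H/(L-1)+2$ phases, and $H=O(n\ln\frac n\eps)$.
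\end{theorem}

\begin{proof}
The half-space $\{\ell_k\ge0\}$ contains a deep point. Hence each call multiplies $\vol P$ by at most $1-e^{-L}$, which gives the bound on the number of calls.

By Gr\"unbaum's theorem \cite{Gr}, every closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Let $P'\supset P''$ be the bodies at two consecutive switches, and let $z$ be the centroid of $P''$. Then $z$ is deep in $P''$, so it does not have the type abandoned at the second switch. It therefore has the type abandoned at the first switch, and so it is not deep in $P'$. It follows that $e^{-1}\vol P''<e^{-L}\vol P'$. Thus there are at most $H/(L-1)+1$ switches.

It remains to construct the output. We have $\ell_k\le7$ on $P_0$. If some $z\in P_0$ satisfied $\ell_k(z)\le-\eps_0/2$ for all $k$, then $P$ would contain $(1-\frac{\eps_0}{16})z+\frac{\eps_0}{16}P_0$, whose volume is $e^{-H}\vol P_0$. Hence, after the loop ends,
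\[
\max_k\ell_k>-\eps_0/2\quad\text{on }P_0 .
\]
Since $|\ell_k(x,u,0)|\le3$, the choices $s=\pm4$ show that $I$ and $J$ are non-empty. For $(x,u)\in D\times\B$ let $A_I$ and $A_J$ be the maxima of $\ell_k(x,u,0)$ over $I$ and over $J$. The choice $s=(A_I-A_J)/2$ gives $A_I+A_J>-\eps_0$. By the minimax theorem there are $\lambda_k\ge0$ such that
\begin{equation}\label{cert}
\sum_{k\in I}\lambda_k=\sum_{k\in J}\lambda_k=1,\qquad\sum_k\lambda_k\ell_k(x,u,0)\ge-\eps_0\quad\forall(x,u)\in D\times\B .
\end{equation}
Put $\widetilde x=\sum_{k\in J}\lambda_kx^k$. By convexity,
\[
f_1(x)-f_1(\widehat x)+f_2(x)-f_2(\widetilde x)+\ip u{\widehat x-\widetilde x}\ge-\eps_0 .
\]
Minimizing over $x$ and $u$ gives $f_1(\widehat x)+f_2(\widetilde x)+|\widehat x-\widetilde x|\le F_*+\eps_0$. Since $f_2$ is $1$-Lipschitz, \eqref{aux} follows.
\end{proof}

\section{Randomized Switching Scheme}\label{s:rand}

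The randomized scheme follows a central path \cite{NN}. It builds on simulated annealing \cite{KV}, the entropic barrier \cite{BE}, and the correspondence between the two \cite{AH}. Annealing applied directly to $f_1+f_2$ would call both oracles at every step of its random walk. Instead we give each function its own copy of the variable and couple the copies only through their means. To gain the factor $\sqrt{\ln K}$ we take long steps along the path. For this we use the principle that importance sampling needs a sample size exponential in the Kullback--Leibler divergence \cite{CD}.

We rely on three known facts.
\begin{enumerate}
\item[(F1)] If a random vector $X\in\R^m$ has a log-concave density $p$, then $\Var\ln p(X)\le m$; see \cite{FMW}.
\item[(F2)] There is an absolute constant $C_0\ge1$ such that every real log-concave random variable $X$ satisfies $\|X\|_{L^8}\le C_0\|X\|_{L^2}$, and satisfies $\E e^X\le2$ if $\|X\|_{L^2}\le1/C_0$. These are standard consequences of Borell's lemma \cite{Borell}.
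\item[(F3)] Let $D$ be as in Lemma~\ref{l:red}, and let $U$ be convex and $M$-Lipschitz on $D$. One can generate a point whose law is within total variation distance $\delta$ of the density proportional to $e^{-U}$ on $D$, using a number of evaluations of $U$ polynomial in $n$, $\ln(M+2)$ and $1/\delta$. This follows from the rounding and sampling algorithms of \cite{LV}.
\end{enumerate}

For $z=(x_1,x_2)\in Z=D\times D$ put $w(z)=x_1-x_2$ and $F(z)=f_1(x_1)+f_2(x_2)$. For $\theta\in\R^n$ and $t\ge0$ let $\mu_{\theta,t}$ be the probability measure on $Z$ with density proportional to $e^{-\ip\theta w-tF}$. It is a product of two log-concave measures, and each factor involves only one oracle. Define
\[
\Phi(\theta,t)=\ln\Big(\frac1{\vol Z}\int_Ze^{-\ip\theta{w(z)}-tF(z)}dz\Big),\qquad\Psi(t)=\min_\theta\Phi(\theta,t).
\]
The function $\Phi$ is smooth, and its Hessian is the covariance matrix of $(w,F)$. It is strictly convex in $\theta$. It is also coercive in $\theta$, because $0$ is an interior point of $D-D$. Let $\theta_t$ be the minimizer and $\mu_t=\mu_{\theta_t,t}$. Then $\E_{\mu_t}w=0$.

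\begin{definition}
A pair $(\theta,t)$ with $t>0$ is \emph{centered} if $\Phi(\theta,t)\le\Psi(t)+1$.
\end{definition}

\begin{lemma}\label{l:path}
The pair $(0,1/4)$ is centered. If $(\theta,t)$ is centered and $\alpha>0$, then
\begin{equation}\label{theta}
|\theta|\le2n\big(4t+1+2n\ln(8n)\big)
\end{equation}
and $\KL(\mu_{(1+\alpha)t}\,\|\,\mu_{\theta,t})\le1+n\alpha^2$.
\end{lemma}

\begin{proof}
We have $\max F-\min F\le4$, and $\Phi(\theta,t)-\Phi(\theta,0)$ lies between $-t\max F$ and $-t\min F$. Also $\Phi(\theta,0)\ge0=\Phi(0,0)$ by Jensen's inequality. Hence $\Phi(0,t)\le\Psi(t)+4t$, which is the first claim.

In the same way, a centered pair satisfies $\Phi(\theta,0)\le4t+1$. For $\theta\ne0$, restrict $x_1$ and $x_2$ to the balls of radius $\frac1{8n}$ centered at $-\frac{3\theta}{8n|\theta|}$ and $\frac{3\theta}{8n|\theta|}$. This gives $\Phi(\theta,0)\ge\frac{|\theta|}{2n}-2n\ln(8n)$, and \eqref{theta} follows.

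By the implicit function theorem, $\Psi$ is smooth, $\Psi'(t)=-\E_{\mu_t}F$, and $\Psi''(t)$ is a Schur complement of the Hessian of $\Phi$. Applying (F1) in dimension $2n$, we get
\[
\Psi''(t)=\min_\vartheta\Var_{\mu_t}\big(F+\ip\vartheta w\big)\le t^{-2}\Var_{\mu_t}\big(tF+\ip{\theta_t}w\big)\le\frac{2n}{t^2}.
\]
Put $t'=(1+\alpha)t$. Since $\E_{\mu_{t'}}w=0$,
\[
\KL(\mu_{t'}\|\mu_{\theta,t})=\big[\Phi(\theta,t)-\Psi(t)\big]+\big[\Psi(t)-\Psi(t')-\Psi'(t')(t-t')\big]\le1+n\alpha^2.\qedhere
\]
\end{proof}

Fix $L\in[1,n]$ and put
\[
\alpha=\sqrt{L/n},\qquad r=\frac1{2C_0^2},\qquad\Lambda=1+\Big(\frac{24}r\Big)^2(L+2).
\]
Let $\chi(s)=e^s$ for $s\le\Lambda$ and $\chi(s)=e^\Lambda(1+s-\Lambda)$ for $s>\Lambda$. This function is convex and differentiable, with $0<\chi'\le e^\Lambda$. Given $(\theta,t)$ and points $z^1,\dots,z^S\in Z$, define for $b\in\R$ and $\vartheta\in\R^n$
\begin{equation}\label{G}
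\xi_{b,\vartheta}(z)=b-\ip{\vartheta-\theta}{w(z)}-\alpha tF(z),\qquad
G(b,\vartheta)=\frac1S\sum_{j=1}^S\chi\big(\xi_{b,\vartheta}(z^j)\big)-b .
\end{equation}
The next lemma shows that one batch of samples suffices for a long step. Its proof is in Appendix~B.

\begin{lemma}\label{l:step}
Let $(\theta,t)$ be centered, and let $z^1,\dots,z^S$ be independent with law $\mu_{\theta,t}$. With probability at least $1-C_1e^\Lambda n^4/S$, where $C_1$ is an absolute constant, $G$ attains its minimum, and for every minimizer $(b^+,\theta^+)$ the pair $(\theta^+,(1+\alpha)t)$ is centered.
\end{lemma}

Let $R$ be the least integer with $\frac14(1+\alpha)^{R-1}\ge2(\Lambda+2n+5)/\eps_0$, and let $S=\lceil100RC_1e^\Lambda n^4\rceil$. In Algorithm~\ref{alg2} each sample is produced independently by (F3) with $\delta=1/(200RS)$.

\begin{algorithm}[htb]
\caption{Randomized switching scheme.}\label{alg2}
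\begin{algorithmic}[1]
\REQUIRE $L\in[1,n]$ and $\alpha,\Lambda,R,S$ as above.
\STATE $\theta:=0$, $t:=1/4$.
\FOR{$k=1,\dots,R$}
\STATE draw $x_1^1,\dots,x_1^S\in D$ from the density $\propto e^{-tf_1(x)-\ip\theta x}$ and evaluate $f_1$ at these points, \quad ``objective phase''
\STATE draw $x_2^1,\dots,x_2^S\in D$ from the density $\propto e^{-tf_2(x)+\ip\theta x}$ and evaluate $f_2$ at these points, \quad ``constraint phase''
\STATE put $z^j=(x_1^j,x_2^j)$ and find a minimizer $(b^+,\theta^+)$ of $G$; abort if there is none,
\STATE $\lambda_j:=\chi'(\xi_{b^+,\theta^+}(z^j))/S$ for $j=1,\dots,S$,
\STATE $\theta:=\theta^+$, $t:=(1+\alpha)t$; abort if \eqref{theta} fails.
\ENDFOR
\ENSURE $\widehat x=\sum_j\lambda_jx_1^j$, computed from the last batch.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:randup}
With probability at least $0.97$, Algorithm~\ref{alg2} returns a point satisfying \eqref{aux}. It always has $O\big(\sqrt{n/L}\,\ln\frac n\eps\big)$ phases and makes at most $\big(e^Ln\ln\frac n\eps\big)^{C_2}$ calls, where $C_2$ is an absolute constant.
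\end{theorem}

\begin{proof}
There are at most $2R$ phases. Since $\alpha\le1$ and $\Lambda=O(L)=O(n)$, we have $R=O(\alpha^{-1}\ln\frac n\eps)$. By \eqref{theta}, the Lipschitz constants $t+|\theta|$ passed to the sampler are polynomial in $n/\eps$. The bound on the number of calls now follows from (F3).

Replacing all $2RS$ samples by exact ones changes probabilities by at most $0.01$, so assume that they are exact. By Lemmas~\ref{l:path} and~\ref{l:step}, with probability at least $0.99$ all pairs $(\theta,t)$ are centered and the algorithm does not abort.

Let $(\theta,t)$ be the pair used for the last batch. Put $U=tF+\ip\theta w$, let $z_0$ minimize $U$ on $Z$, and put $U_0=U(z_0)$. Since $w=0$ on the diagonal, $U_0\le tF_*$. By convexity, $U(\frac{z+z_0}2)-U_0\le\frac12(U(z)-U_0)$. A change of variables then gives
\[
\int_Ze^{-(U-U_0)/2}\le4^n\int_Ze^{-(U-U_0)},\qquad\text{that is,}\qquad\E_{\mu_{\theta,t}}e^{(U-U_0)/2}\le4^n .
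\]
So with probability at least $0.99$ we have $\frac1S\sum_je^{(U(z^j)-U_0)/2}\le100\cdot4^n$.

The condition $\nabla G(b^+,\theta^+)=0$ says that $\sum_j\lambda_j=1$ and $\sum_j\lambda_jw(z^j)=0$. In particular, $\widehat x=\sum_j\lambda_jx_2^j$ as well. Using Jensen's inequality and $\lambda_j\le e^\Lambda/S$, we obtain
\[
t\big(f_1(\widehat x)+f_2(\widehat x)\big)\le\sum_j\lambda_jU(z^j)
\le U_0+2\ln\sum_j\lambda_je^{(U(z^j)-U_0)/2}\le tF_*+2(\Lambda+2n+5).
\]
By the choice of $R$ this gives \eqref{aux}.
\end{proof}

\section{Lower Bound for Deterministic Methods}\label{s:lowdet}

\begin{theorem}\label{t:detlow}
Let $K\ge n$ and $300\,\frac{\ln K}n\le\kappa\le\frac12$. If a deterministic method finds an $\eps$-solution of every Euclidean problem with at most $K$ calls and at most $N$ phases, then
\begin{equation}\label{low}
N\ge\frac1{4\kappa}\ln\frac\kappa{1000\,\eps}.
\end{equation}
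\end{theorem}

We begin with a construction that serves both lower bounds. The idea of dividing a chain of hidden directions between two functions comes from \cite{AS,WS}. Here the steps of the chain decrease geometrically, and each direction is orthogonal only to the recent ones. The chain can therefore be much longer than $n$.

We may assume $N\le K$. Let the method evaluate both functions at its output $\widehat x$. After adding empty phases, it has exactly $T=N+2$ phases, numbered $0,\dots,T-1$. It calls $f$ in the even phases and $g$ in the odd ones, and makes at most $K+2$ calls.

It is convenient to rescale Euclidean problems. From now on $Q$ is the ball of radius $2/\sqrt\kappa$, the Lipschitz constant is $3/\sqrt\kappa$, and the permitted error in $f$ and $g$ is $6\eps/\kappa$. Put
\[
q=1-\kappa,\qquad a_k=q^k,\qquad s_k=(-1)^k,\qquad W=\lfloor n/2\rfloor-1 .
\]
The assumptions imply $n\ge400$ and $W\ge n/3$, so
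\begin{equation}\label{window}
q^W\le e^{-\kappa n/3}\le n^{-100}\le\kappa^2/256 .
\end{equation}

Start with $p_0=u_0=0$ and the constant function $m_0=-1/(1+q^2)$. For $k=0,\dots,T-1$, let $E_k$ be the orthogonal complement of the vectors $u_j$ with $\max\{0,k-W\}\le j\le k$. Then $\dim E_k\ge n/2$. Fix an orthonormal basis of $E_k$, and let $v_k\in E_k$ be the unit vector whose coordinates in this basis are independent random signs divided by $\sqrt{\dim E_k}$. Define
\begin{equation}\label{chain}
\begin{gathered}
p_{k+1}=p_k+a_kv_k,\qquad u_{k+1}=u_k+s_ka_kv_k,\\
m_{k+1}(x)=m_k(x)+s_ka_k\ip{v_k}{x-p_k}.
\end{gathered}
\end{equation}
The function $m_k$ is affine with gradient $u_k$. The objects $p_k,u_k,m_k,E_k$ depend only on $v_0,\dots,v_{k-1}$. Since $v_i$ is proportional to $u_{i+1}-u_i$,
\begin{equation}\label{orth}
v_i\perp E_k\qquad\text{for }k-W\le i<k .
\end{equation}

Let a vector $y$ depend only on $v_0,\dots,v_{k-1}$. The inequality $\cosh s\le e^{s^2/2}$ shows that the conditional expectation of $e^{\ip y{v_k}}$ is at most $e^{|y|^2/n}$. Hence
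\begin{equation}\label{conc1}
\Pr\{|\ip y{v_k}|>\tau|y|\}\le2e^{-n\tau^2/4}\qquad(\tau>0).
\end{equation}
Iterating the same bound and using $\sum_{l\ge k}a_l^2\le a_k^2/\kappa$, we also get
\begin{equation}\label{conc2}
\Pr\Big\{|\ip y{p_T-p_k}|>\frac{a_k|y|}4\Big\}\le2e^{-n\kappa/64},\qquad
\Pr\Big\{|\ip y{u_T-u_k}|>\frac{a_k|y|}4\Big\}\le2e^{-n\kappa/64}.
\end{equation}

\begin{lemma}\label{l:chain}
For every outcome and every $0\le k\le T$, we have $|p_k|,|u_k|\le2/\sqrt\kappa$ and
\[
s_km_k(p_T)\le-\tfrac7{16}a_k^2,\qquad|m_T(p_k)-m_k(p_k)|\le\tfrac1{16}a_k^2 .
\]
\end{lemma}

\begin{proof}
The first $W+1$ terms of the sums defining $p_k$ and $u_k$ are orthogonal, so their sum has norm at most $\kappa^{-1/2}$. The other terms contribute at most $q^W/\kappa\le1$.

Since $v_k\perp u_k$, we have $m_{k+1}(p_{k+1})=m_k(p_k)+s_ka_k^2$. By induction,
\[
s_km_k(p_k)=-\frac{a_k^2}{1+q^2}\le-\frac{a_k^2}2 .
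\]
Using $v_l\perp u_l$ once more, we can write
\[
m_k(p_T)-m_k(p_k)=\sum_{l=k}^{T-1}a_l\ip{v_l}{u_k-u_l},\qquad
m_T(p_k)-m_k(p_k)=\sum_{l=k}^{T-1}s_la_l\ip{v_l}{p_k-p_l}.
\]
By \eqref{orth}, the terms with $l\le k+W$ vanish. Moreover $|u_k-u_l|$ and $|p_k-p_l|$ are at most $a_k/\kappa$. So each sum is at most $a_k^2q^W/\kappa^2$ in absolute value, and \eqref{window} completes the proof.
\end{proof}

\begin{lemma}\label{l:finish}
Suppose that the method succeeds in a run on a rescaled Euclidean problem, and that for some outcome of \eqref{chain}
\begin{enumerate}
\item[(A)] $f(p_T)\le-a_T^2/4$ and $g(p_T)\le-a_T^2/4$;
\item[(B)] the value returned by any call in phase $k$ at a point $x$ is at least $s_km_T(x)$.
\end{enumerate}
Then \eqref{low} holds.
\end{lemma}

\begin{proof}
By (B), $f(\widehat x)+g(\widehat x)\ge m_T(\widehat x)-m_T(\widehat x)=0$. By (A), the point $p_T\in Q$ is feasible, so $f(\widehat x)+g(\widehat x)\le-a_T^2/4+12\eps/\kappa$. Therefore
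\[
\eps\ge\frac\kappa{48}\,q^{2N+4}\ge\frac\kappa{768}\,e^{-4\kappa N},
\]
where we used $q\ge1/2$ and $q\ge e^{-2\kappa}$.
\end{proof}

The next proof uses the gap between the inner and the outer description of a convex function obtained from $K$ calls. A similar gap makes deterministic volume computation hard \cite{BF}.

\begin{proof}[Proof of Theorem~\ref{t:detlow}]
We describe a resisting oracle. For phase $k$ consider the cone
\[
\Gamma_k(x)=s_km_k(x)+\frac{a_k}4|x-p_k|+\frac{a_k^2}8 .
\]
At the start of this phase, let $x_j$ be the points at which the same function was called in earlier phases. Let $A_j$ be the affine functions given by the returned values and subgradients; we call them cuts. Put $A=\max_jA_j$, with $A=-\infty$ if there are none.

During phase $k$ we answer according to the largest convex function $F_k$ on $\R^n$ such that
\[
F_k\le\max\{\Gamma_k,A\},\qquad F_k(x_j)\le A_j(x_j)\quad\text{for all }j .
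\]
By induction, the earlier answers agree with one convex $3/\sqrt\kappa$-Lipschitz function. Hence $A(x_j)=A_j(x_j)$, and so $A\le F_k\le\max\{\Gamma_k,A\}$. Thus $F_k$ agrees with all earlier values and admits all earlier subgradients. It is also $3/\sqrt\kappa$-Lipschitz, being a finite convex function on $\R^n$ below a function with this constant. At a repeated point we repeat the old answer.

At the end, let $f$ and $g$ be the maxima of all cuts returned in the even and in the odd phases, respectively. They reproduce the whole run. The calls and answers in phase $k$ depend only on $v_0,\dots,v_{k-1}$. To each call in phase $k$, at a point $x$, we attach two vectors $y$ and $e$ with the same dependence.

\emph{The vector $y$.} The new cut $A'$ satisfies $A'\le\max\{\Gamma_k,A\}$. The cone $\Gamma_k$ is the maximum over $y\in\B$ of the affine functions
\[
\Gamma_{k,y}(\cdot)=s_km_k(\cdot)+\frac{a_k}4\ip y{\cdot-p_k}+\frac{a_k^2}8 .
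\]
The convex hull of these functions and the $A_j$ is compact. By the minimax theorem, one of its elements lies above $A'$ everywhere. Since $\Gamma_{k,y}$ is affine in $y$, this element is a convex combination of the $A_j$ and a single $\Gamma_{k,y}$. This defines $y$.

\emph{The vector $e$.} Write $\Gamma_k(p_k+e)=\Gamma_k(p_k)+h(e)$, where $h(e)=s_k\ip{u_k}e+a_k|e|/4$ is positively homogeneous. The value $F_k(x)$ is the infimum of
\[
\lambda_0\max\{\Gamma_k,A\}(x')+\sum_j\lambda_jA_j(x_j)
\]
over all convex combinations $x=\lambda_0x'+\sum_j\lambda_jx_j$. Consequently,
\begin{equation}\label{env}
F_k(x)\ge\min_\lambda\Big[\lambda_0\Gamma_k(p_k)+\sum_j\lambda_jA_j(x_j)+h\Big(x-\lambda_0p_k-\sum_j\lambda_jx_j\Big)\Big],
\end{equation}
where $\lambda$ ranges over the simplex. Let $e$ be the argument of $h$ at a minimizer.

Index the calls by their phase and their position in it. There are at most $T(K+2)\le4K^2$ indices, and $16K^2e^{-n\kappa/64}<1$. By \eqref{conc2}, there is an outcome in which every call satisfies
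\[
|\ip y{p_T-p_k}|\le\frac{a_k}4,\qquad|\ip e{u_T-u_k}|\le\frac{a_k|e|}4 .
\]
Fix this outcome. By Lemma~\ref{l:chain},
\[
\Gamma_{k,y}(p_T)\le\Big(-\frac7{16}+\frac1{16}+\frac18\Big)a_k^2\le-\frac{a_T^2}4 .
\]
By induction over the phases, every cut is at most $-a_T^2/4$ at $p_T$. This is (A). In particular, the problem is feasible, so the method must succeed on it.

Lemma~\ref{l:chain} also gives $\Gamma_k(p_k)\ge s_km_T(p_k)$, and the bound on $e$ gives $h(e)\ge s_k\ip{u_T}e$. By induction, $A_j(x_j)\ge s_km_T(x_j)$. Substituting these three bounds into \eqref{env}, we get $F_k(x)\ge s_km_T(x)$. This is (B), and Lemma~\ref{l:finish} applies.
\end{proof}

\section{Lower Bound for Randomized Methods}\label{s:lowrand}

Against a randomized method the functions must be fixed before the calls are made. We replace the cones $\Gamma_k$ by cones that are almost flat along the hidden directions, in a way that cannot be detected until these directions are known. This adapts the wall function of \cite{BJLLS}. We use a whole sequence of walls, which move with $p_k$, shrink, and gradually release the old directions.

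\begin{theorem}\label{t:randlow}
Let $K\ge n$ and $300\sqrt{\frac{\ln K}n}\le\kappa\le\frac12$. Suppose that a randomized method makes at most $K$ calls in at most $N$ phases, and finds an $\eps$-solution of every Euclidean problem with probability at least $2/3$. Then \eqref{low} holds.
\end{theorem}

\begin{proof}
The assumptions imply $\kappa\ge300(\ln K)/n$, so the conventions and the chain of Section~\ref{s:lowdet} are available. Put $\tau=\kappa/16$. For $0\le k\le T$ define
\begin{gather*}
Y_k=\big\{y:\ |y|\le a_k,\ \ |\ip y{v_i}|\le\tau\max\{a_k,\sqrt{a_ka_i}\}\ \text{ for }0\le i<T\big\},\\
\omega_k(x)=\max_{y\in Y_k}\ip y{x-p_k},\qquad b_k(x)=\omega_k(x)+\frac{a_k^2}8,\qquad\varphi_k=s_km_k+b_k .
\end{gather*}
Note that $\omega_k\ge0$. Let $f$ be the maximum of $\varphi_k$ over even $k<T$, and $g$ the maximum over odd $k<T$. Both are convex and $3/\sqrt\kappa$-Lipschitz. At a point $x$ the oracle takes the least maximizing index $j$ and returns the subgradient $s_ju_j+y$, where $y$ is the maximizer of least norm in the definition of $\omega_j(x)$.

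\emph{Condition (A).} We have $\omega_k(p_T)\le\tau a_k\sum_{i\ge k}a_i\le a_k^2/16$. By Lemma~\ref{l:chain}, $\varphi_k(p_T)\le-a_k^2/4$. So (A) holds for every outcome.

\emph{Later pieces are hidden.} Say that a vector $e$ is \emph{$l$-generic} if $|\ip e{v_i}|\le\tau|e|$ for all $l\le i<T$. Let $\Pi_l$ be the orthogonal projection onto $E_l$. We claim that, for $l<T$,
\begin{equation}\label{onestep}
\Pi_l(x-p_l)\text{ is $l$-generic}\quad\Longrightarrow\quad b_l(x)-b_{l+1}(x)>|m_{l+1}(x)-m_l(x)| .
\end{equation}
Put $e=\Pi_l(x-p_l)$. If $e\ne0$, then $a_le/|e|\in Y_l$. Indeed, the constraints with $i\ge l$ hold by genericity, and those with $l-W\le i<l$ hold by \eqref{orth}. Those with $i<l-W$ are redundant, since \eqref{window} gives $\tau\sqrt{a_la_i}\ge\tau q^{-W/2}a_l\ge a_l$. In every case $\omega_l(x)\ge a_l|e|$, and hence
\[
|m_{l+1}(x)-m_l(x)|=a_l|\ip{v_l}e|\le\tau\omega_l(x).
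\]
On the other hand, $Y_{l+1}\subset\sqrt q\,Y_l$ and $p_{l+1}=p_l+a_lv_l$. Therefore $\omega_{l+1}(x)\le\sqrt q\,\omega_l(x)+\tau a_l^2$, and
\[
b_l(x)-b_{l+1}(x)\ge\frac\kappa2\,\omega_l(x)+\Big(\frac\kappa8-\tau\Big)a_l^2>\tau\omega_l(x).
\]
This proves \eqref{onestep}.

Suppose that the hypothesis of \eqref{onestep} holds for all $l=k,\dots,T-1$. Summation gives $b_k(x)-b_l(x)>|m_l(x)-m_k(x)|$ for $k<l\le T$. Since $b_T\ge0$, it follows that
\begin{equation}\label{hidden}
\varphi_l(x)<\varphi_k(x)\ \text{ for all $l>k$ of the same parity as $k$},\qquad\varphi_k(x)\ge s_km_T(x).
\end{equation}

\emph{Earlier pieces reveal nothing new.} Fix the random choices of the method. We may assume that it respects its limits on any sequence of answers. Run it against the following simulated oracle. In phase $k$ this oracle uses only the pieces $j\le k$ of the same parity as $k$, and in each $Y_j$ it keeps only the norm bound and the constraints with $i<k$. It breaks ties as the true oracle does. In this run the calls and answers of phase $k$ depend only on $v_0,\dots,v_{k-1}$.

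Consider the event that every call of the simulated run, made in a phase $k$ at a point $x$, has two properties:
\begin{enumerate}
\item[(i)] for every piece $j$ used, the least-norm maximizer $y_j$ of $\ip y{x-p_j}$ over the enlarged set $Y_j$ is $k$-generic;
\item[(ii)] for every $l=k,\dots,T-1$, the vector $\Pi_l(x-p_l)$ is $l$-generic.
\end{enumerate}
Each of these vectors is determined before any of the $v_i$ against which it is tested. There are at most $T(K+2)(T+1)T\le16K^4$ tests. By \eqref{conc1}, the event has probability at least $1-32K^4e^{-n\tau^2/4}>1/2$.

On this event, (i) shows that $y_j$ belongs to the true set $Y_j$. It is therefore also the least-norm maximizer over the true set. So the pieces $j\le k$ give the same value and subgradient for both oracles. By (ii) and \eqref{hidden}, the later pieces are strictly inactive. By induction over the calls, the simulated run coincides with the true one. The second part of \eqref{hidden} then gives (B).

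Thus (A) and (B) hold with probability greater than $1/2$ over the chain and the random choices of the method. The method succeeds with probability at least $2/3$. The two events intersect, and Lemma~\ref{l:finish} applies.
\end{proof}

\section{Optimality of the Schemes}\label{s:opt}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $c=600^{-2}$. Then $\kappa=300(\ln K)/n$ is admissible in Theorem~\ref{t:detlow}, and $\kappa=300\sqrt{(\ln K)/n}$ is admissible in Theorem~\ref{t:randlow}. In both cases $K\ge n\ge400$, so $\kappa\ge1000/n$. Since $\eps\le n^{-2}$, we have $\kappa/(1000\eps)\ge\eps^{-1/2}$. Thus \eqref{low} gives $N\ge\frac1{8\kappa}\ln\frac1\eps$, which proves both lower bounds.

For the upper bounds use Lemma~\ref{l:red} and the inequality $\ln\frac n\eps\le\frac32\ln\frac1\eps$. Apply Theorem~\ref{t:detup} with $L=\frac12\ln K$, and Theorem~\ref{t:randup} with $L=(\ln K)/(2C_2)$, where we may assume $C_2\ge1$. If $C$ is large enough, these values of $L$ are admissible and both methods make at most $K$ calls. Their numbers of phases have the stated orders.
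\end{proof}

\begin{remark}[Moderate accuracy]
The choice $\kappa=3000\eps$ in \eqref{low} gives $N\ge1/(12000\eps)$. For $K\ge n$ and $\eps\le1/6000$, this bound therefore holds down to $\eps=\frac1{10}\sqrt{(\ln K)/n}$ for randomized methods, and down to $\eps=(\ln K)/(10n)$ for deterministic ones.
\end{remark}

\begin{remark}[Splitting and barrier methods]
Suppose that each iteration of a method runs a bounded number of subroutines, each of which calls only $f$ or only $g$. The subroutines may approximate proximal points, projections, or derivatives of barriers for the epigraph of $f$ and for the feasible set. If they make at most $K$ calls in total, the lower bounds apply, up to a constant factor, to the number of iterations. This is a statement about oracle access. It gives no lower bound for explicitly given problems such as linear programs.
\end{remark}

\section*{Conclusion}

We have found the optimal number of switches between the objective and the constraint, up to absolute constants, for accuracy $\eps\le n^{-2}$ and call budgets $(n\ln\frac1\eps)^C\le K\le e^{cn}$. In this range each further digit of accuracy costs on the order of $n/\ln K$ switches without randomization and $\sqrt{n/\ln K}$ switches with it. Replacing Lipschitz continuity by relative Lipschitz continuity does not increase these costs.

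We have counted only oracle calls and switches. The arithmetic cost of the schemes was not analyzed, and the exponent $C$ was not optimized. In particular, we do not know whether about $\sqrt n\ln\frac1\eps$ switches can be combined with a number of calls close to $n\ln\frac1\eps$.

\section*{Appendix A. Proof of Lemma~\ref{l:red}}

The set $Q_1=\{x\in Q:d(x)\le2\}$ is a convex body, since it contains a neighborhood of $x^*$ in $Q$. Condition \eqref{rel} is invariant under affine changes of variables. By John's theorem we may therefore assume $\B\subset Q_1\subset n\B$.

Let $0<\eta\le1$ and $x\in(1-\eta)Q_1$. Then $x+\eta\B\subset Q_1$. Since $0\le d\le2$ on this ball, convexity gives $\eta|\nabla d(x)|\le2$. Hence $V_d(y,x)\le4$ for $|y-x|\le\eta$, and \eqref{rel} yields
\[
|\nabla f(x)|\le3/\eta,\qquad|\nabla g(x)|\le3/\eta .
\]
For $\eta=1$ this shows that $f(0)\le f(x^*)+3n$ and $g(0)\le3n$.

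Now take $\eta=\eps/(12n)$, $Q_2=(1-\eta)Q_1$ and $x'=(1-\eta)x^*\in Q_2$. By convexity, $f(x')\le f(x^*)+\eps/4$ and $g(x')\le\eps/4$. The oscillation of $f$ on $Q_2$ is at most $6n/\eta=72n^2/\eps$. Put
\[
\widetilde g=\frac{146n^2}{\eps^2}\max\Big\{g-\frac\eps4,\,0\Big\}.
\]
Suppose that $x\in Q_2$ minimizes $f+\widetilde g$ on $Q_2$ to within $\eps/2$. Then $f(x)+\widetilde g(x)\le f(x')+\eps/2$. This gives $f(x)\le f(x^*)+\eps$. It also gives $\widetilde g(x)\le73n^2/\eps$, and hence $g(x)\le\eps$. So $x$ is an $\eps$-solution.

On $Q_2$ the subgradients of $f$ and $\widetilde g$ obtained from the oracles have norm at most $M=5256n^3/\eps^3$. Put
\[
D=\frac1nQ_2,\qquad f_1(x)=\frac{f(nx)}{nM},\qquad f_2(x)=\frac{\widetilde g(nx)}{nM}.
\]
These have the stated properties, and $nM\eps_0\le\eps/2$. Thus \eqref{aux} implies that $n\widehat x$ is an $\eps$-solution. \qed

\section*{Appendix B. Proof of Lemma~\ref{l:step}}

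Put $t'=(1+\alpha)t$, $\mu=\mu_{\theta,t}$, $\nu=\mu_{t'}$ and $b^*=\Phi(\theta,t)-\Psi(t')$. Then $\xi=\xi_{b^*,\theta_{t'}}$ is the logarithm of $d\nu/d\mu$. By Lemma~\ref{l:path}, $\E_\nu\xi\le L+1$. The negative part of $\xi$ satisfies $\E_\nu\xi_-=\E_\mu[e^\xi\xi_-]\le1$. For the set $\Omega=\{\xi\le\Lambda-1\}$, Markov's inequality now gives
\begin{equation}\label{tail}
\nu(\Omega^c)\le\frac{L+2}{\Lambda-1}=\Big(\frac r{24}\Big)^2 .
\end{equation}

Identify a pair $(b,\vartheta)$ with the function
\[
\eta=\xi_{b,\vartheta}-\xi=(b-b^*)-\ip{\vartheta-\theta_{t'}}w .
\]
These functions form an $(n+1)$-dimensional subspace of $L^2(\nu)$. Each of them is a log-concave random variable under $\nu$, and $\E_\nu\eta=b-b^*$. We will show that $G(b,\vartheta)>G(b^*,\theta_{t'})$ on the sphere $\|\eta\|_{L^2(\nu)}=r$.

Let $\rho=\chi'(\xi)=\min\{e^\xi,e^\Lambda\}$. Pointwise,
\[
\chi(\xi+\eta)-\chi(\xi)\ge H_\eta:=\rho\eta+\tfrac13\rho\,\mathbf 1_\Omega(\eta^2-\eta^4).
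\]
On $\Omega\cap\{|\eta|\le1\}$ this follows from $e^\eta-1-\eta\ge\eta^2/3$. Elsewhere it follows from the convexity of $\chi$. Consequently,
\begin{equation}\label{Gdiff}
G(b,\vartheta)-G(b^*,\theta_{t'})\ge\frac1S\sum_jH_\eta(z^j)-\E_\nu\eta .
\end{equation}

Let $\|\eta\|_{L^2(\nu)}=r$. By (F2), $\E_\nu\eta^4\le C_0^4r^4=r^2/4$. By \eqref{tail} and the Cauchy--Schwarz inequality,
\begin{gather*}
\E_\mu[\rho\eta]-\E_\nu\eta\ge-\E_\nu\big[\mathbf 1_{\Omega^c}|\eta|\big]\ge-\frac{r^2}{24},\\
\E_\mu\big[\rho\,\mathbf 1_\Omega(\eta^2-\eta^4)\big]=\E_\nu\big[\mathbf 1_\Omega(\eta^2-\eta^4)\big]\ge r^2-\frac{r^2}{48}-\frac{r^2}4\ge\frac{r^2}2 .
\end{gather*}
Hence $\E_\mu H_\eta-\E_\nu\eta\ge r^2/8$.

To pass to the sample mean, choose an orthonormal basis $e_0=1,e_1,\dots,e_n$ of the subspace. Write $\mathbf e=(e_0,\dots,e_n)$ and $\eta=\ip a{\mathbf e}$, where $|a|=r\le1$. Then
\[
H_\eta=\ip a{X_1}+\tfrac13\ip{a^{\otimes2}}{X_2}-\tfrac13\ip{a^{\otimes4}}{X_4},
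\]
where $X_1=\rho\,\mathbf e$, $X_2=\rho\,\mathbf 1_\Omega\mathbf e^{\otimes2}$ and $X_4=\rho\,\mathbf 1_\Omega\mathbf e^{\otimes4}$. Since $\rho^2\le e^\Lambda e^\xi$ and $|\mathbf e|\ge1$, the Frobenius norms of these tensors satisfy
\[
\E_\mu|X_i|^2\le e^\Lambda\,\E_\nu|\mathbf e|^8\le e^\Lambda C_0^8(n+1)^4 .
\]
By Chebyshev's inequality, with probability at least $1-C_1e^\Lambda n^4/S$ all three sample means are within $r^2/24$ of their expectations. On this event the right side of \eqref{Gdiff} is at least $\frac{r^2}8-\frac53\cdot\frac{r^2}{24}>0$ on the whole sphere.

Since $G$ is convex, it attains its minimum, and every minimizer $(b^+,\theta^+)$ lies inside the sphere. The function $\eta_0=-\ip{\theta^+-\theta_{t'}}w$ is the corresponding $\eta$ minus its mean, so $\|\eta_0\|_{L^2(\nu)}\le r\le1/C_0$. By (F2),
\[
\Phi(\theta^+,t')-\Psi(t')=\ln\E_\nu e^{\eta_0}\le\ln2<1 .
\]
Thus $(\theta^+,t')$ is centered. \qed

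\end{document}
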